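# Hilbert Spaces of Stationary Ergodic Processes: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angles between data sources are informative when the sources lie in an inner product space whose norm controls their statistics. Chattopadhyay proposed adding processes by multiplying their next-symbol distributions, with an inner product obtained by averaging along white noise. He asserted that the strictly positive stationary ergodic processes then form a Hilbert space. We refute this with a two-state automaton and prove a sharp replacement. We place his inner product in a family where memory at lag $n$ has an arbitrary nondecreasing weight $w_n$, and determine exactly when the completion of the Markov chains is a Hilbert space of strictly positive ergodic processes. On $k$ symbols, when $w_nk^{-n}$ is a product of powers of $n$ and its iterated logarithms, the condition is $\sum w_nk^{-n}n^{-2}=\infty$. Every element of the space is then Bernoulli, and norm convergence implies $\bar d$-convergence. We also construct a Hilbert space containing all synchronizable positive automata, and show that the original form is complete modulo its null vectors but highly degenerate.

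## I. Preliminary Concepts

**Notation 1 (Words, Pasts & Processes).** Let $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. Let $\Sigma^\star$ be the set of finite words and $X$ the set of left-infinite sequences, called *pasts*. The last $n$ symbols of a past $x$ form the word $x^{(n)}$, and $[u]$ is the set of pasts ending in $u$.

A *process* is a stationary law on $\Sigma^{\mathbb Z}$, identified with its marginal on $X$. We write $\mu(u)=\mu([u])$. For a process, or a law on words, $\mu|_n$ is the law of the first $n$ symbols. Weak convergence means convergence of every $\mu(u)$. White noise, the uniform i.i.d. process, is denoted by $\lambda$.

A process is *strictly positive* if every $\mu(u)>0$. Its *symbolic derivatives* are
$$\phi^\mu_u(\sigma)=\mu(u\sigma)/\mu(u),\qquad \phi^\mu_n(x)=\phi^\mu_{x^{(n)}}.$$

**Notation 2 (Distances).** Total variation distance is $\mathrm{TV}\in[0,1]$. Ornstein's distance $\bar d(\mu,\nu)$ is the least probability of disagreement at a fixed time over stationary couplings. It is a complete metric, and $\mathrm{TV}(\mu|_n,\nu|_n)\le n\bar d(\mu,\nu)$. A $\bar d$-limit of mixing finite-order Markov chains is *Bernoulli*, that is, a factor of an i.i.d. process, and hence is ergodic [12].

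### A. The Vector Space of Probability Vectors

Let $\mathscr P$ be the set of strictly positive probability vectors on $\Sigma$. We use Aitchison's operations [2] and the logarithmic inner product of [1]:
$$(\wp+\wp')_\sigma\propto\wp_\sigma\wp'_\sigma,\qquad(\alpha\wp)_\sigma\propto\wp_\sigma^\alpha,\qquad\langle\wp,\wp'\rangle=\sum_{i=0}^{k-2}\ln\frac{\wp_i}{\wp_{i+1}}\ln\frac{\wp'_i}{\wp'_{i+1}}.$$
The zero vector is the uniform distribution. Ordinary convex combinations will always be called *mixtures*. Let $\mathbf e_\sigma\in\mathscr P$ have entries proportional to $e$ at $\sigma$ and to $1$ elsewhere.

The norm $\|\wp\|_\circ=\ln(\max\wp/\min\wp)$ is within a factor $\sqrt k$ of $\|\wp\|$. Since the ratios $\wp_\sigma/\wp'_\sigma$ have maximum at least one and minimum at most one,
$$\max_\sigma\Big|\ln\frac{\wp_\sigma}{\wp'_\sigma}\Big|\le\|\wp-\wp'\|_\circ\le2\max_\sigma\Big|\ln\frac{\wp_\sigma}{\wp'_\sigma}\Big|.\tag{1}$$
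Consequently $\wp_\sigma\ge e^{-\|\wp\|_\circ}/k$ and $\mathrm{TV}(\wp,\wp')\le\|\wp-\wp'\|_\circ$. Also, in this norm, a mixture of vectors within $t$ of $\wp$ is within $2t$ of $\wp$.

**Notation 3 (Markov Kernels).** Put $L^2=L^2(X,\lambda;\mathscr P)$. A *Markov kernel of order $n$* is a map $h:X\to\mathscr P$ depending only on $x^{(n)}$. Its unique stationary chain $\mu_h$ is strictly positive and mixing. From now on, "Markov chain" means such a process.

### B. Spaces of Processes

Let $(\sigma_n)_{n\in\mathbb Z}$ be white noise. The form proposed in [1] is
$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\big\langle\phi^\mu_{z\sigma_1\cdots\sigma_n},\phi^\nu_{z\sigma_1\cdots\sigma_n}\big\rangle,\tag{2}$$
followed by a limit over approximately synchronizing prefixes $z$.

**Definition 1 (Trace).** A strictly positive process $\mu$ has *trace* $f\in L^2$ if, almost surely,
$$\frac1N\sum_{n=1}^N\|\phi^\mu_{\sigma_1\cdots\sigma_n}-f(\cdots\sigma_{n-1}\sigma_n)\|^2\to0.$$

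By the ergodic theorem a process has at most one trace. If $\mu,\nu$ have traces $f,h$, then (2) equals $\langle f,h\rangle_{L^2}$ almost surely. For empty $z$ this follows from the ergodic theorem and Cauchy–Schwarz. For any other $z$, condition on $\sigma_1\cdots\sigma_{|z|}=z$.

**Definition 2 (Hilbert Space of Processes).** A *Hilbert space of processes* is a real Hilbert space $\mathcal H$ whose elements are strictly positive ergodic processes, such that:

- **(H1)** $\mathcal H$ contains every Markov chain.
- **(H2)** For $\mu,\mu',\nu\in\mathcal H$ and $\alpha\in\mathbb R$, the limit $\phi^\mu_\infty=\lim_n\phi^\mu_n$ exists in $\mathscr P$ $\nu$-a.e., and $\phi_\infty^{\alpha\mu+\mu'}=\alpha\phi_\infty^\mu+\phi_\infty^{\mu'}$ $\nu$-a.e.
- **(H3)** Norm convergence implies weak convergence.

By martingale convergence, $\phi^\nu_\infty$ is the conditional law of the next symbol under $\nu$. Thus (H2) says that the operations act on next-symbol distributions, as intended in [1]. It forces $\alpha\mu_h+\mu_{h'}=\mu_{\alpha h+h'}$ for Markov kernels, so the zero vector is $\lambda$.

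**Remark 1 (Relationship to Earlier Work).** The closest work is [1], whose main assertion is that all strictly positive ergodic processes form a Hilbert space under (2). Example 1 refutes this, and Theorems 1–3 replace it.

Bayes Hilbert spaces [3] extend Aitchison's geometry to mutually equivalent measures, whereas distinct ergodic processes are mutually singular. The geometry of Gibbs measures in [4] is a Banach manifold with a weak Riemannian metric, and assumes bounded potentials and a spectral gap.

Constructing a process from its conditional law is the problem of $g$-measures. For continuous kernels, see [5], [6] on uniqueness and [7] on $\bar d$-continuity. Discontinuous kernels are treated in [8] under a perfect simulation hypothesis, and in [9] when the discontinuities form a null set. Our spaces contain conditional laws that are discontinuous almost everywhere (Example 2).

Maximal coupling of blocks, used in Lemma 4, is the technique of [10]. The series in (4) is the familiar mean recurrence time test for renewal chains [9], [11]. The new point is that this one family of chains decides the question for the whole space.

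## II. Inner Products on Markov Chains

**Definition 3 (Predictor).** A *predictor* is a map $f:\Sigma^\star\to\mathscr P$ with $f(u)=k^{-1}\sum_\sigma f(\sigma u)$, in the vector operations of $\mathscr P$. Put $f_n(x)=f(x^{(n)})$ and $f_{-1}=0$. Let $f_\infty=\lim f_n$ where the limit exists in $\mathscr P$, and $f_\infty=0$ elsewhere.

The Markov kernels $f_n$ form a martingale under $\lambda$. We identify an element of $L^2$ with the predictor formed by its conditional expectations.

**Definition 4 (Weighted Inner Product).** A *weight* is a positive nondecreasing sequence $w=(w_n)_{n\ge0}$. Set
$$\langle f,h\rangle_w=\sum_{n\ge0}w_n\langle f_n-f_{n-1},h_n-h_{n-1}\rangle_{L^2},$$
and let $H_w$ be the space of predictors of finite norm.

This is a Hilbert direct sum of finite-dimensional spaces, and it is the completion of the Markov kernels. The weight $w\equiv1$ gives the form (2) on Markov chains. Put $a_n=w_nk^{-n}$. Then
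$$\|f\|_w^2=\sum_na_n\Delta_n(f)^2,\qquad\Delta_n(f)^2=\sum_{\sigma\in\Sigma,\ u\in\Sigma^{n-1}}\|f(\sigma u)-f(u)\|^2,\tag{3}$$
with $\Delta_0(f)=\|f_0\|$.

**Definition 5 (Admissible Weight).** A sequence $\delta_n\ge0$ has *finite energy* if $\sum a_n\delta_n^2<\infty$. The weight $w$ is *admissible* if the partial sums $F_m=\delta_0+\dots+\delta_m$ of every such sequence satisfy
$$\sum_{n\ge0}\exp\Big(-\sum_{0\le m<n}e^{-F_m}\Big)<\infty.\tag{4}$$

**Lemma 1 (Long Runs).** Let $\delta$ have finite energy, let $z$ be a past, and put $f^N=\sum_{j\le N}\delta_j1_{[z^{(j)}]}\mathbf e_0$.

1. The kernels $f^N$ converge in $H_w$ to a predictor of norm at most $4(\sum a_n\delta_n^2)^{1/2}$.
2. If $z=\cdots000$ and (4) fails, then for every $c\ge\ln k$ the chains with kernels $f^N+c\,\mathbf e_0$ converge weakly to the constant process $\cdots000\cdots$.

*Proof.* At level $n\le j$, the predictor of $1_{[z^{(j)}]}\mathbf e_0$ equals $k^{n-j}1_{[z^{(n)}]}\mathbf e_0$. Its $\Delta_n$ is therefore at most $k^{n-j}$ for $n\le j$, and it vanishes for $n>j$. Monotonicity of $w$ gives $a_n\le k^ia_{n+i}$, so
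$$\sqrt{a_n}\,\Delta_n(f^N)\le\sum_{i\ge0}k^{-i/2}\sqrt{a_{n+i}}\,\delta_{n+i}.$$
Minkowski's inequality gives the norm bound. Applied to the tails of $\delta$, the same bound shows that $(f^N)$ is Cauchy.

Let $\mu$ be the $N$th chain in the second statement. After a nonzero symbol followed by $m\le N$ zeros, the probability of a zero is
$$\big(1+(k-1)e^{-c-F_m}\big)^{-1}\ge\exp(-e^{-F_m}).$$
Summing over the length of the current run of zeros gives
$$1\ge(1-\mu(0))\sum_{n\le N}\exp\Big(-\sum_{m<n}e^{-F_m}\Big).$$
Hence $\mu(0)\to1$ as $N\to\infty$. ∎

The next obstruction applies to every inner product, weighted or not.

**Proposition 1 (Growth of the Norm).** In a Hilbert space of processes, let $\Lambda_n$ be the supremum of $\|\mu_h\|$ over kernels of order $n$ with $\sup_x\|h(x)\|_\circ\le1$. Then $\liminf\Lambda_n^{1/n}\ge\sqrt k$.

*Proof.* Fix $1<\gamma<\sqrt k$. By Stirling's formula there is $\eta>0$ such that, for large $n$, at least $\gamma^{2n}$ words of length $n$ contain $(1/k+\eta)n$ or more zeros. Partition these words into classes $C$ under cyclic rotation. Put $h_C(x)=\mathbf e_\sigma$ if $x^{(n)}$ lies in $C$ and begins with $\sigma$, and $h_C(x)=0$ if $x^{(n)}\notin C$.

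The $h_C$ have disjoint supports. Averaging the squared norm of $\sum\pm\mu_{h_C}$ over all signs gives $\sum_C\|\mu_{h_C}\|^2\le\Lambda_n^2$. Choose $C$ with $\|\mu_{h_C}\|\le\sqrt n\,\gamma^{-n}\Lambda_n$. Let $\nu_n$ have kernel $n^2h_C$, and put $\pi_n=\nu_n|_n(C)$.

This chain leaves $C$ with probability at most $ke^{-n^2}$ per step. Outside $C$ it draws uniform symbols, so it enters $C$ within $n$ steps with probability at least $k^{-n}$. Entries and exits balance in stationarity, so $(1-\pi_n)k^{-n}\le nke^{-n^2}$. Thus $\pi_n\to1$ and $\liminf\nu_n(0)\ge1/k+\eta$.

By (H3), $\|\nu_n\|\ge c$ for some $c>0$ and all large $n$. Hence $\Lambda_n\ge cn^{-5/2}\gamma^n$. ∎

An average of type (2) has $\Lambda_n\le\sqrt k$ whatever sequence drives it. So replacing white noise by another source cannot give a Hilbert space of processes.

## III. Modeling Processes by Predictors

We now attach a process to a predictor by passing to the limit in its Markov approximations. The predictor may be unbounded, so we must show that these chains spend little time trapped among exceptional words.

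### A. Gauges

**Definition 6 (Diffuse Law).** A law on $\Sigma^m$ is *$t$-diffuse* if at each position, given the earlier positions, every symbol has probability at least $e^{-t}$.

**Definition 7 (Gauge).** Let $(F_n)_{n\ge0}$ be nondecreasing, with $F_0\ge1+\ln k$ and $F_n=O(n)$. Put $Z_n=(n+2)e^{F_{n+1}}$, and call a sequence *negligible* if it is $O(Z_n^{-K})$ for every $K$. A *gauge* consists of such an $F$ and numbers $\theta_m\in[0,2]$, $m\ge1$, for which $\theta_n^*=\min_{1\le m\le n}\theta_m$ is negligible.

Negligibility is preserved by square roots and by multiplication with powers of $Z_n$. It is also preserved by tail sums, because $\sum_{j\ge n}Z_j^{-K-2}\le Z_n^{-K}$.

**Definition 8 (Controlled Predictor).** For $n\ge|u|$, put
$$\rho_n(u)=\max\{\|f(vu)-f(u)\|_\circ:\ v\in\Sigma^\star,\ |vu|\le n\}.$$
A gauge *controls* $f$ if:

- **(C1)** $\|f(u)\|_\circ+1+\ln k\le F_{|u|}$ for every $u$.
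- **(C2)** $E_Q\rho_n\le F_n\theta_m$ whenever $1\le m\le s\le n$, $Q$ is a law on $\Sigma^s$, and $Q|_m$ is $F_m$-diffuse.

In Lemmas 2 and 3 and Propositions 2 and 3, $f$ is controlled by a fixed gauge, and $\mu_n=\mu_{f_n}$. **All implied constants depend only on the gauge and on $k$.**

For a law $Q$ on $\Sigma^s$, let $\Theta(Q)$ be the infimum of $2$ and of the numbers $\theta_m+2\,\mathrm{TV}(Q|_m,D)$, where $1\le m\le s$ and $D$ is an $F_m$-diffuse law on $\Sigma^m$. Clearly
$$\Theta(Q)\le\Theta(Q|_m),\qquad|\Theta(Q)-\Theta(Q')|\le2\,\mathrm{TV}(Q,Q').$$
Replace the initial marginal $Q|_m$ by $D$, keeping the conditional law of the remaining symbols. This moves $Q$ by $\mathrm{TV}(Q|_m,D)$. Since $0\le\rho_n\le2F_n$, condition (C2) gives
$$E_Q\rho_n\le F_n\Theta(Q),\qquad E_Q\rho_n^2\le2F_n^2\Theta(Q)\qquad(n\ge s).\tag{5}$$

### B. Forgetting the Past

Let $Q_n^x$ be the law of the future under the kernel $f_n$, started from the past $x$. Let $P_m$ be the law of a sequence started from the empty word, in which symbol $s+1$ is drawn from $f$ evaluated at the preceding $\min(s,m)$ symbols.

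By (C1), under $P_m$ the first $i\le m$ symbols have an $F_i$-diffuse law, and any $m$ consecutive symbols have an $F_m$-diffuse law. Put $B=2+\sum_{s\ge1}\theta_s^*$.

**Lemma 2 (Cost of the Initial Past).** Let $1\le m\le n$ and $\ell\ge m$. For every past $x$, the function $L(u)=|\ln(Q_n^x(u)/P_m(u))|$ on $\Sigma^\ell$ satisfies
$$E_{P_m}L\le\big(B+(\ell-m)\theta_m\big)F_n.$$

*Proof.* By (1), symbol $s+1$ contributes to $L$ at most $\rho_n$ evaluated at the preceding $\min(s,m)$ symbols. For $s=0$ this is at most $2F_n$. By (C2), its expectation is at most $F_n\theta_s^*$ for $1\le s<m$, and at most $F_n\theta_m$ for $m\le s<\ell$. Sum over $s$. ∎

**Lemma 3 (No Trapping).** The sequence $\Theta(\mu_n|_n)$ is negligible.

*Proof.* Choose $m\le n$ with $\theta_m=\theta_n^*$, and put $\beta=F_n\theta_n^*$. We may assume that $n$ is large enough for $n\beta\le1/4$. Call $u\in\Sigma^m$ *good* if $\rho_n(u)\le1$. By (C2) and Markov's inequality, an $F_m$-diffuse law gives the other words mass at most $\beta$.

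Let $(Y_t)$ have law $\mu_n$. Call time $t$ good if $Y_{t-m+1}\cdots Y_t$ is good. Let $A_t$ be the event that times $t-m+1,\dots,t$ are all good. After a good time, (C1) shows that every symbol has conditional probability at least $e^{-F_m}$.

*Leaving the good event.* For $1\le t\le m$, put $\tilde Y_t=Y_t$ if times $0,\dots,t-1$ are all good. Otherwise let $\tilde Y_t$ be a fresh uniform symbol. The law $D$ of $\tilde Y$ is $F_m$-diffuse, and $\tilde Y=Y_1\cdots Y_m$ on $A_{m-1}$. By stationarity,
$$\mathrm{TV}(\mu_n|_m,D)\le\Pr(A_0^c),\qquad\Pr(A_t\setminus A_{t+1})=\Pr(A_{m-1}\setminus A_m)\le\beta.\tag{6}$$

*Returning to it.* The event $A_{2m}$ depends only on $Y_1,\dots,Y_{2m}$, and $P_m(A_{2m})\ge1-m\beta\ge3/4$. Lemma 2 with $\ell=2m$ gives $E_{P_m}L\le(B+1)F_n$. Therefore $A_{2m}\cap\{L\le4(B+1)F_n\}$ has $P_m$-probability at least $1/2$, and
$$Q_n^x(A_{2m})\ge\tfrac12e^{-4(B+1)F_n}\quad\text{for every past }x.$$

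*Balance.* The event $A_0$ is determined by the past at time zero, and $\Pr(A_0)=\Pr(A_{2m})$. Hence
$$\tfrac12e^{-4(B+1)F_n}\Pr(A_0^c)\le\Pr(A_{2m}\setminus A_0)=\Pr(A_0\setminus A_{2m})\le2m\beta.$$
With (6) this yields
$$\Theta(\mu_n|_n)\le\theta_n^*\big(1+8nF_ne^{4(B+1)F_n}\big),$$
which is negligible. ∎

**Lemma 4 (Block Coupling).** Let $h,h'$ be Markov kernels of order $n\ge1$. Suppose that, from any two pasts, the laws of the next $n$ symbols under $h$ and under $h'$ are within $1-q$ in total variation, where $q>0$. Then
$$\bar d(\mu_h,\mu_{h'})\le\frac nq\int\|h-h'\|_\circ\,d\mu_h.$$

*Proof.* View each process as a Markov chain of consecutive blocks of length $n$. Couple every pair of transitions maximally, and take a stationary law of the resulting finite chain. Its coordinates are the two stationary block chains. Let $p$ be the probability that the two current blocks differ.

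Disagreement is followed by agreement with total probability at least $qp$. By stationarity, agreement is followed by disagreement with the same total probability. From a common block, the maximal coupling does at least as well as coupling one symbol at a time. A union bound and stationarity of $\mu_h$ therefore give
$$qp\le n\int\mathrm{TV}(h,h')\,d\mu_h.$$
Averaging the coupling over $n$ shifts shows that $\bar d(\mu_h,\mu_{h'})\le p$. ∎

### C. The Process of a Predictor

**Proposition 2 (Realization).** The chains $\mu_n$ converge in $\bar d$ to a strictly positive Bernoulli process $\mu_f$, whose conditional law given the past is $f_\infty$. Both $\bar d(\mu_n,\mu_f)$ and $\Theta(\mu_f|_n)$ are negligible.

*Proof.* Take $n\ge1$ and pasts $x,y$. On $\Sigma^{n+1}$, let $L$ and $L'$ be the absolute log-likelihood ratios of $Q_n^x$ and $Q_{n+1}^y$ with respect to $P_n$. Jensen's inequality and Lemma 2 give
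$$1-\mathrm{TV}\big(Q_n^x|_{n+1},Q_{n+1}^y|_{n+1}\big)\ge E_{P_n}e^{-L-L'}\ge e^{-2(B+2)F_{n+1}}.$$
Also $\|f_{n+1}(x)-f_n(x)\|_\circ\le\rho_{n+1}(x^{(n)})$. By Lemma 4 and (5),
$$\bar d(\mu_n,\mu_{n+1})\le(n+1)e^{2(B+2)F_{n+1}}F_{n+1}\,\Theta(\mu_n|_n).$$
By Lemma 3 this is negligible, and so are its tail sums. Thus $\mu_n$ converges to a Bernoulli process $\mu=\mu_f$ at a negligible rate. Moreover $\Theta(\mu|_n)\le\Theta(\mu_n|_n)+2n\bar d(\mu_n,\mu)$ is negligible.

For any process $\nu$ with $\Theta(\nu|_n)$ negligible, (5) shows that $\|f_{n+1}-f_n\|_{L^2(\nu)}$ is negligible. Hence
$$f_n\to f_\infty\quad\nu\text{-a.e.},\qquad\|f_n-f_\infty\|_{L^2(\nu)}\text{ is negligible}.\tag{7}$$

For $n\ge|u|$ we have $\mu_n(u\sigma)=\int_{[u]}f_n(x)_\sigma\,d\mu_n$. Replacing $\mu_n$ by $\mu$ in the integral costs at most $n\bar d(\mu_n,\mu)$. Letting $n\to\infty$ and using (7) with $\nu=\mu$ gives
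$$\mu(u\sigma)=\int_{[u]}f_\infty(x)_\sigma\,d\mu.\tag{8}$$
This identifies the conditional law. Strict positivity follows by induction on $|u|$. ∎

For a Markov kernel, this $\mu_f$ is the chain of Notation 3. We next recover $f$ from $\mu_f$. This requires estimates along pasts that are typical for other processes, and so are atypical for $\mu_f$.

**Proposition 3 (Recovery of the Predictor).** Let $h$ be controlled by the same gauge as $f$, and put $\nu=\mu_h$. Then, for every $K$,
$$\|\phi_n^{\mu_f}-f_\infty\|_{L^2(\nu)}=O(n^{-K}).\tag{9}$$
Both $\phi_n^{\mu_f}$ and $f_n$ converge to $f_\infty$ $\nu$-a.e. Moreover $f\in L^2$, and $\mu_f$ has trace $f$.

*Proof.* Write $\mu=\mu_f$ and $\phi=\phi^\mu$. We first bound word probabilities from below. For $|v|=s$, telescoping gives
$$\|f_\infty(xv)\|_\circ\le F_s+\sum_{i\ge0}\rho_{i+s+1}(x^{(i)}v).$$
When $x$ has law $\mu$, the word $x^{(i)}v$ has initial marginal $\mu|_i$. By (5) and $F_j=O(j)$,
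$$\int\|f_\infty(xv)\|_\circ\,d\mu(x)\le F_s+\sum_{i\ge0}F_{i+s+1}\Theta(\mu|_i)=O(s+1).$$
Iterating the conditional law gives, for $u=u_1\cdots u_n$,
$$\mu(u)=\int\prod_{s<n}f_\infty(xu_1\cdots u_s)_{u_{s+1}}\,d\mu(x).$$
Jensen's inequality now yields a constant $C$ such that
$$\mu(u)\ge e^{-C|u|^2}\quad\text{for all }u.\tag{10}$$

For large $n$, let $N$ be the largest integer with $(N+1)e^{F_N}\le e^{n^3}$. Then $N\ge n$, $F_N\le n^3$ and $Z_N>e^{n^3}$. For $u\in\Sigma^n$ form the mixture
$$\psi_u(\sigma)=\mu(u)^{-1}\int_{[u]}f_N(x)_\sigma\,d\mu.$$
It satisfies $\|\psi_u-f(u)\|_\circ\le2\rho_N(u)$. By (7), (8) and (10),
$$\Big|\frac{\psi_u(\sigma)}{\phi_u(\sigma)}-1\Big|\le\frac1{\mu(u\sigma)}\int\|f_N-f_\infty\|_\circ\,d\mu=O\big(e^{C(n+1)^2}Z_N^{-1}\big)=O(e^{-n}).$$
Thus, uniformly in $u\in\Sigma^n$,
$$\|\phi_u-f(u)\|_\circ\le2\rho_N(u)+O(e^{-n}).$$
Proposition 2, applied to $h$, shows that $\Theta(\nu|_n)$ is negligible. By (5), $E_{\nu|_n}\rho_N^2\le2n^6\Theta(\nu|_n)$. Together with (7), this proves (9) and the assertions of almost everywhere convergence.

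Every gauge controls the zero predictor, so we may take $\nu=\lambda$. By (7), the martingale $f_n$ converges in $L^2$, so $f$ is the predictor of $f_\infty$. By (9), the squared errors in Definition 1 have summable expectations. Hence $f$ is the trace of $\mu_f$. ∎

## IV. Inner Products of Ergodic Stationary Processes

**Lemma 5 (From Predictors to Processes).** Let $H$ be a Hilbert space of predictors that contains the Markov kernels and has continuous evaluations $f\mapsto f(u)$. Suppose that:

> $(*)$ whenever $\sum_j\|h^j\|_H<\infty$, a single gauge controls all sums $\sum_jt_jh^j$ with $|t_j|\le1$.

Then $f\mapsto\mu_f$ is injective on $H$, and its image, with the structure inherited from $H$, is a Hilbert space of processes. Every element is Bernoulli, and norm convergence implies $\bar d$-convergence.

*Proof.* By $(*)$, any finitely many elements of $H$ share a gauge. Proposition 2 supplies the processes and (H1). Proposition 3 gives injectivity, because traces are unique. It also gives (H2), because $f_n$ is linear in $f$.

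Let $f^j\to f$ in $H$. It suffices to prove $\bar d$-convergence along subsequences with $\sum\|f^j-f\|_H<\infty$. For such a subsequence, one gauge controls $f$ and all the $f^j$. By Proposition 2 there are $\epsilon_n\to0$, independent of $j$, with
$$\bar d(\mu_{f^j},\mu_f)\le2\epsilon_n+\bar d(\mu_{f^j_n},\mu_{f_n}).$$
For fixed $n$ we have $f_n^j\to f_n$ uniformly. Lemma 4, with $q=e^{-nF_n}$, shows that the last term tends to zero as $j\to\infty$. Now let $n\to\infty$. ∎

### A. The Exact Criterion

**Theorem 1 (Complete Inner Products).** For every $k\ge2$ and every weight $w$, the following are equivalent.

- **(a)** The weight $w$ is admissible.
- **(b)** There is a Hilbert space of processes with $\langle\mu_h,\mu_{h'}\rangle=\langle h,h'\rangle_w$ for all Markov kernels $h,h'$.
- **(c)** Every $\|\cdot\|_w$-Cauchy sequence of Markov chains converges weakly to a strictly positive process.

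When these hold, $\mathcal H_w=\{\mu_f:f\in H_w\}$ is such a space, and the Markov chains are dense in it. Every element is Bernoulli, and norm convergence implies $\bar d$-convergence. Each $\mu_f$ has trace $f$, so the form (2) exists and is positive definite on $\mathcal H_w$.

When they fail, there are Cauchy sequences of Markov chains that have distinct limits in $H_w$ and converge weakly to the same constant process.

*Proof.* Completeness and (H3) give (b)⇒(c). Lemma 1 gives (c)⇒(a), and with two values of $c$ it gives the last assertion. It remains to assume (a) and verify $(*)$ for $H_w$.

Let $\sum_j\|h^j\|_w<\infty$. Put $\delta_n=\sqrt k\sum_j\Delta_n(h^j)$, and add $1+\ln k$ to $\delta_0$. By (3) and Minkowski's inequality, $\delta$ has finite energy. Define
$$F_n=\delta_0+\dots+\delta_n,\qquad\theta_m=\exp\big(-\tfrac12me^{-F_m}\big).$$

*These sequences form a gauge.* Put $S_n=\sum_{m<n}e^{-2F_m}$. For every $c\ge0$, the numbers $2F_m+c$ are the partial sums of a finite-energy sequence. So $\sum_n\exp(-e^{-c}S_n)<\infty$. The terms decrease, and hence are $o(1/n)$. Thus $S_n\ge e^c\ln n$ eventually, and since $c$ is arbitrary, $S_n/\ln n\to\infty$.

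Apply this at $n'=n+1+\lceil e^{F_{n+1}}\rceil$. We have $(n')^2\ge Z_n$ and
$$S_{n'}\le S_{n+1}+\lceil e^{F_{n+1}}\rceil e^{-2F_{n+1}}\le S_{n+1}+1.$$
Therefore $S_{n+1}/\ln Z_n\to\infty$. With $R_n=\max_{1\le m\le n}me^{-F_m}$ we also have
$$S_{n+1}\le1+\sum_{m\ge1}\min(1,R_n^2/m^2)\le1+2R_n.$$
Hence $R_n/\ln Z_n\to\infty$, and $\theta_n^*=e^{-R_n/2}$ is negligible. Since $R_n\le n$, it also follows that $F_n=o(n)$.

*The gauge controls $f=\sum t_jh^j$.* We have $\sqrt k\,\Delta_n(f)\le\delta_n$, with a margin of $1+\ln k$ at $n=0$. Telescoping gives (C1).

For $u\in\Sigma^s$ and $i>s$, let $r_i(u)$ be the largest value of $\|f_i-f_{i-1}\|$ on $[u]$. Distinct words $u$ have disjoint sets of extensions, so $\sum_ur_i(u)^2\le\Delta_i(f)^2$. Since $\rho_n\le\sqrt k\sum_{s<i\le n}r_i$, Minkowski's inequality gives
$$\Big(\sum_{u\in\Sigma^s}\rho_n(u)^2\Big)^{1/2}\le F_n.$$
If $Q|_m$ is $F_m$-diffuse, then
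$$\sum_uQ(u)^2\le\max_uQ(u)\le(1-e^{-F_m})^m\le\theta_m^2.$$
Cauchy–Schwarz gives (C2). Lemma 5 and Proposition 3 complete the proof. ∎

**Corollary 1 (To Theorem 1: Series Test).** Let $\ln_i$ be the $i$-fold iterated logarithm. Suppose that, for large $n$,
$$w_n=k^nn^{s_0}(\ln_1n)^{s_1}\cdots(\ln_dn)^{s_d},$$
with $d\ge1$ and real exponents. Then $w$ is admissible if and only if $\sum_{n\ge1}w_nk^{-n}n^{-2}=\infty$. Divergence of this series is necessary for every weight.

*Proof.* If the series converges, take $\delta_0=0$ and $\delta_n=2/n$. This sequence has finite energy and $\sum e^{-F_m}<\infty$, so (4) fails.

Suppose that the series diverges, and put $\Pi(n)=\ln_1n\cdots\ln_dn$. By Bertrand's test, $(s_0,\dots,s_d)\ge(1,-1,\dots,-1)$ lexicographically. Hence $1/a_n=O(\Pi(n)/n)$. Choose $p_n>0$ equal to $\Pi(n)/n$ for large $n$, and put $T_n=\sum_{m\le n}p_m=O(\Pi(n)\ln n)$.

The weighted Hardy inequality [13] states that, for positive $p_n$ and nonnegative $\delta_n$ with partial sums $T_n$ and $F_n$,
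$$\sum_np_n(F_n/T_n)^2\le4\sum_n\delta_n^2/p_n.$$
For finite-energy $\delta$ it gives, summing over large $m$,
$$\sum_m\frac{(F_m/\ln m)^2}{m\,\Pi(m)}<\infty.$$
On the other hand,
$$\sum_{(\ln n)^4\le m\le n}\frac1{m\,\Pi(m)}=\ln_{d+1}n-\ln_{d+1}\big((\ln n)^4\big)+o(1)\to\infty.$$
So for every large $n$, some $m$ in this range has $F_m\le\frac12\ln m$. Then $\sum_{i<n}e^{-F_i}\ge me^{-F_m}\ge(\ln n)^2$, and (4) holds. ∎

In particular $w_n=(n+1)k^n$ is admissible. For this weight $\Lambda_n\le\sqrt{kw_n}$, so the constant in Proposition 1 is attained.

### B. Probabilistic Automata

A *positive automaton* has finitely many states, deterministic transitions labelled by $\Sigma$, and an output distribution, or *row*, in $\mathscr P$ at each state. In [1], a scalar acts on every row, and a sum is formed by adding rows on the product automaton.

An automaton is *synchronizable* if some nonempty *reset word* sends all states to one state. That state is reachable from everywhere, so the automaton generates a unique stationary process. Such a process need not be Markov of any order.

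**Theorem 2 (Synchronizable Automata).** There is a Hilbert space of processes in which the processes of synchronizable positive automata, with the operations of [1], form a dense subspace. Every element is Bernoulli, norm convergence implies $\bar d$-convergence, and (2) is positive definite on the space.

*Proof.* A past containing a reset word determines the current state, and hence a row. This defines a bounded kernel in $L^2$. The product of two synchronizable automata is reset by the concatenation of their reset words. So these kernels form a vector space $\mathcal S$, whose operations are those of the automata.

The space $\mathcal S$ contains the Markov kernels. It has countable dimension, since there are countably many transition graphs. Gram–Schmidt gives an orthonormal basis $(g^j)_{j\ge1}$ of $L^2$ whose linear span is $\mathcal S$. Let $b_j$ bound $\|g^j\|_\circ$, and let $z_j$ be a reset word for an automaton with kernel $g^j$. Put
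$$r_j=|z_j|,\qquad\omega_j=2^j(1+b_j)\exp(e^{r_j^2}),\qquad\|f\|_H^2=\sum_j\omega_j^2\langle f,g^j\rangle_{L^2}^2.$$
The elements of $L^2$ of finite norm form a Hilbert space $H$ with continuous evaluations, in which $\mathcal S$ is dense.

To verify $(*)$, we control the ball $\|f\|_H\le R$ by one gauge. Take $F_n\equiv F=R+1+\ln k$ and
$$\theta_m=2\sup_{r\ge1}\exp\big(-e^{r^2}-\lfloor m/r\rfloor e^{-Fr}\big).$$
If $r\ge\sqrt{\ln m}$, then $e^{r^2}\ge m$. Otherwise $\lfloor m/r\rfloor e^{-Fr}\ge\sqrt m$ for large $m$. So $\theta_m\le2e^{-\sqrt m}$ eventually, and this is a gauge.

Write $f=\sum c_jg^j$, where $|c_j|\le R/\omega_j$. Then $\|f(u)\|_\circ\le R$, which is (C1). If $u$ contains $z_j$, then $g^j(vu)=g^j(u)$ for all $v$. An $F$-diffuse word of length $m$ avoids $z_j$ with probability at most $(1-e^{-Fr_j})^{\lfloor m/r_j\rfloor}$. For $Q$ as in (C2), therefore,
$$E_Q\rho_n\le\sum_j2|c_j|b_j\exp\big(-\lfloor m/r_j\rfloor e^{-Fr_j}\big)\le R\theta_m.$$
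Lemma 5 and Proposition 3 now apply.

Finally, let $f\in\mathcal S$. Since $\mu_f$ is ergodic and strictly positive, almost every past contains a reset word and determines the state. By Proposition 2, the next symbol is drawn from that state's row. Hence $\mu_f$ is the stationary process of the automaton. ∎

### C. The Unweighted Form

The weight $w\equiv1$ is inadmissible. The next result shows what survives of the completeness assertion in [1]. Its proof follows the familiar scheme of building an ergodic process by successive approximation, as in [15].

**Theorem 3 (Completeness & Degeneracy).** For every $f\in L^2$, the strictly positive ergodic processes with trace $f$ are weakly dense among all processes.

Consequently, the ergodic processes that have a trace become the Hilbert space $L^2$ once those at distance zero under (2) are identified. Every class, including the class of norm zero, is weakly dense.

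*Proof.* We use two facts from [14]: periodic processes are weakly dense, and the ergodic processes form a $G_\delta$ set. Let $\mathsf d$ be a complete metric for the weak topology on the ergodic processes. Recall also that, for strictly positive $\xi$, the chain with kernel $\phi_N^\xi$ agrees with $\xi$ on words of length at most $N+1$.

Put $\chi(\wp)=-k^{-1}\sum_\sigma\ln\wp_\sigma$ and $J(h)=\int\chi(h)\,d\lambda$. In the linear coordinates $y_\sigma=\ln\wp_\sigma+\chi(\wp)$, which sum to zero, $\chi=\ln\sum e^{y_\sigma}$. So $\chi$ is positive, unbounded, Lipschitz and strictly convex. Hence $J$ is continuous on $L^2$ and has no local maximum. For a Markov kernel $h$, the ergodic theorem gives
$$-n^{-1}\ln\mu_h(x^{(n)})\to J(h)\qquad\lambda\text{-a.e.}\tag{11}$$

*Initial chain.* Let $U$ be a nonempty weakly open set, and choose a periodic process in $U$, of period $q$. Mix it with a little of an i.i.d. process whose marginal $\wp$ has $\chi(\wp)>J(f)$, so that the mixture $\xi$ lies in $U$. The kernel $h_0=\phi_{N_0}^\xi$ equals $\wp$ outside at most $q$ cylinders of length $N_0$. For large $N_0$, therefore, $J(h_0)>J(f)$ and $\nu_0=\mu_{h_0}\in U$. Choose $\epsilon>0$ so that the closed $\mathsf d$-ball of radius $2\epsilon$ about $\nu_0$ lies in $U$.

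*Induction.* Suppose that $\nu_j=\mu_{h_j}$ has order $N_j$ and $J(h_j)>J(f)$. The set
$$V_j=\{h\in L^2:\|h-f\|_{L^2}<2^{-j},\ J(f)<J(h)<J(h_j)\}$$
is open and nonempty. Choose a Markov kernel $g_j\in V_j$.

Take $n_j$ large, exceeding $N_j$ and the order of $g_j$, and then take $p>0$ small. We can arrange that the mixture $\xi=(1-p)\nu_j+p\mu_{g_j}$ satisfies
$$|\ln(\xi(u)/\nu_j(u))|\le2^{-j}\qquad(|u|\le n_j+1),\tag{12}$$
and that every ergodic process agreeing with $\xi$ on these words is within $\mathsf d$-distance $\epsilon2^{-j}$ of $\nu_j$.

For $n\ge n_j$, the vector $\phi_n^\xi(x)$ is a mixture of $h_j(x)$ and $g_j(x)$. By (11), the weight on $g_j(x)$ tends to one $\lambda$-a.e. By bounded convergence there is $N_{j+1}>n_j$ with $h_{j+1}:=\phi_{N_{j+1}}^\xi\in V_j$. Put $\nu_{j+1}=\mu_{h_{j+1}}$.

*Limit.* The $\nu_j$ converge in $\mathsf d$ to an ergodic $\nu\in U$. Summing (12) gives $|\ln(\nu(u)/\nu_{j+1}(u))|\le2^{-j}$ for $|u|\le n_{j+1}+1$. In particular, $\nu$ is strictly positive.

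For $n_j\le n\le n_{j+1}$, the kernel $\phi_n^{\nu_{j+1}}$ is either a pointwise mixture of $h_j$ and $g_j$, or equal to $h_{j+1}$. By (1), pointwise,
$$\|\phi_n^\nu-f\|_\circ\le M_j:=2^{2-j}+2\big(\|h_j-f\|_\circ+\|g_j-f\|_\circ+\|h_{j+1}-f\|_\circ\big).$$
Here $\int M_j^2\,d\lambda=O(4^{-j})$. For each $i$, the ergodic theorem bounds the upper limit of the averages in Definition 1 by $k\sum_{j\ge i}\int M_j^2\,d\lambda$. Letting $i\to\infty$ shows that $\nu$ has trace $f$. ∎

## V. Examples

**Example 1 (A Nonzero Process Equal to Its Negative).** Take two states with rows $\mathbf e_0$ and $-\mathbf e_0$. The symbol $1$ exchanges the states, and every other symbol fixes them. The state chain has a positive transition matrix, so the automaton generates a strictly positive ergodic process $G$. For some $c>0$,
$$G(0^n)\ge c\Big(\frac e{e+k-1}\Big)^n.$$
Since $e/(e+k-1)>1/k$, the process $G$ is not white noise.

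Multiplying the rows by $-1$ only renames the states. Under the operations of [1], therefore, $-G=G\ne0$, which is impossible in a real vector space. Thus the main assertion of [1] is false as stated, and synchronizability cannot be dropped from Theorem 2.

**Example 2 (Irregular Elements Near the Threshold).** Let $w_n=(n+1)k^n$ and $\delta_n=1/((n+2)\ln(n+2))$. This sequence has finite energy, and $F_n\to\infty$. Let $(z_j)_{j\ge1}$ be dense in $X$, let $h^j$ be the limit in Lemma 1 for the past $z_j$, and put $f=\sum2^{-j}h^j\in H_w$.

If $u$ ends in $z_j^{(n)}$, then $f(u)=t\,\mathbf e_0$ with $t\ge2^{-j}F_n$. So under $\mu_f$, the conditional probability of the symbol $1$ has essential infimum zero on every cylinder. It is also positive almost everywhere, so each of its versions is discontinuous at almost every past. Nevertheless $\mu_f$ is Bernoulli, and the chains $\mu_{f_n}$ converge to it in $\bar d$ faster than any power of $n$.

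## VI. Summary, Conclusion & Future Work

The completion of the Markov chains under a weighted logarithmic inner product is a Hilbert space of processes exactly when the renewal test (4) holds. In that case the norm controls $\bar d$, every element is Bernoulli, and the inner product is determined by symbolic derivatives along white noise. A second choice of norm accommodates all synchronizable positive automata.

These spaces are subclasses of the strictly positive ergodic processes, and Example 1 shows that the operations of [1] require some restriction. Two questions remain open: how to classify inner products outside the weighted family, and at what rate angles in $\mathcal H_w$ can be estimated from samples.
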